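# Cooperative Adversarial Bandits without Communication or Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract—** In this paper, we study a team of $N$ agents that act simultaneously and receive one common reward, whose dependence on the joint action is chosen by an oblivious adversary. The agents cannot communicate, do not see each other's actions, and have only private coins. Low regret against an adversary requires the team to randomize jointly, so the usual solution assumes a shared secret seed. We show that no such seed is needed. With $A$ joint actions and $T$ rounds, the team attains regret $O(\sqrt{dT\log(AT)})$ for every $d$-dimensional reward class, plus a coordination cost $O(\sqrt{NT\log(AT)})$ and a class-dependent term that is logarithmic in $T$. For unrestricted rewards and fixed $N$, this determines the minimax regret as $\tilde\Theta(\sqrt{AT})$. For an arbitrary class, centralized square-root guarantees carry over up to one logarithmic factor and the same additive term. Our main tool is a zeroth-order estimator in which each agent multiplies its own perturbation by the residual of the team reward. Some such use of private memory is necessary: without it, the optimal regret is $\tilde\Theta(T^{N/(N+1)})$.

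**Index Terms—** Adversarial Bandits, Multi-Agent Learning, Shared Randomness, Zeroth-Order Estimation

## I. Introduction

In many cooperative learning problems, several agents choose actions or local policies and then observe a single number that rates the whole team. If the environment changes arbitrarily over time, a natural goal is to perform as well as the best fixed joint action. A central controller achieves this by randomizing [1]. Agents that share a secret seed can imitate the controller, since each of them can run an identical copy of it.

Without a seed, the only source of correlation hidden from the adversary is the reward itself. By acting at random, the agents make the reward unpredictable whenever their actions matter. However, random actions are costly, and the reward record does not tell the agents when to stop. An adversary that uses action-independent rewards can produce any record it likes, including one that looks random.

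We resolve this difficulty using the estimator of Zhang and Zavlanos [2]. In their policy optimization method, each agent multiplies its private perturbation by the change in the team return, and thereby estimates its own block of the gradient. We use such a product as a stopping rule. Summed over the agents, the products estimate the cost of exploration. Moreover, a forged record cannot correlate with coins that the forger has not seen. Therefore, an agent that measures a large cost has evidence that the record is unpredictable, and it can stop exploring without telling anyone.

**Related work:** The model with a common reward and unobserved actions is Problem A of Chang, Jafarnia-Jahromi and Jain [3]. They solve it for i.i.d. and Markovian rewards using a deterministic rule, which an adversary could anticipate. Kao, Wei and Subramanian [4] list shared seeds among the drawbacks of the common-information approach. They avoid them for stochastic rewards when a follower sees the leader's action. The guarantee in [2] concerns stationary points, and independent gradient updates under a common reward can fall into coordination traps [5]. We know of no earlier sublinear bound for general adversarial common rewards with private coins.

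The closest results concern the collision model, where each player sees its own reward. Bubeck, Li, Peres and Sellke [6] obtained sublinear regret there without shared randomness. Gan [7] recently obtained $\tilde O(\sqrt T)$ by teaching the followers a private row index of a public table and sending bits through collisions. Collisions have a known effect on the rewards, whereas our model offers no known channel. Neither model contains the other.

We borrow several other ideas. Fixing a public table by a union bound goes back to Newman [8]. Signed weights that undo known noise are used in [9], and agent-by-agent decompositions of a team gain in [10]. Our base learner combines fixed share [11] with the minimax approach to information ratios of [12]–[15]. Secret correlation and the advantage of private over public strategies are studied for repeated games in [16], [17].

**Contributions:** We give a reduction that runs a centralized learner on a team with private coins, provided that the learner can recover from an arbitrary past. We then construct such a learner for every reward class. This yields the optimal rate for unrestricted rewards up to a logarithmic factor, regret $\tilde O(\mathrm{poly}(N)\sqrt T)$ for interactions of bounded order, and a comparison with the centralized minimax regret for general classes. Finally, we find the exact regret exponent of teams that remember only the rewards. The results are information-theoretic, and we make no claim of computational efficiency.

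Section II defines the problem, Section III presents the protocol and its guarantees, Section IV gives lower bounds, and Section V concludes. All proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

There are $N\ge2$ labeled agents and $T\ge2$ rounds. Agent $i$ has the action set $\mathcal A_i=\{0,\dots,K_i-1\}$, with $K_i\ge2$. Let
$$\mathcal A=\prod_i\mathcal A_i,\qquad A=|\mathcal A|,\qquad L=\log(AT)>2,\qquad \gamma=\frac1{4N}.$$
A reward class is a known nonempty compact set $\mathcal F\subseteq[0,1]^{\mathcal A}$. We write $\operatorname{osc}f=\max f-\min f$.

**Assumption II.1.** Before play, and knowing the protocol, the adversary fixes for each $t$ and $a\in\mathcal A$ a distribution on $[0,1]$ with mean $J_t(a)$, where $J_t\in\mathcal F$. The reward $c_t$ is a fresh draw from the distribution of the joint action $a_t$ played in round $t$.

We call this collection of distributions an *environment*. Point masses are allowed, so the environment need not supply any randomness.

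**Assumption II.2.** The action $a_{i,t}$ depends only on $c_1,\dots,c_{t-1}$ and on the coins of agent $i$. The coins of different agents are independent.

The regret is
$$\mathrm{Reg}=\max_{a^*\in\mathcal A}\ \mathbb E\sum_{t=1}^T\big[J_t(a^*)-J_t(a_t)\big].$$
Let $V_{\rm team}(T)$ be its minimax value under these assumptions. Let $V_{\rm cen}(T)\le V_{\rm team}(T)$ be the minimax value when a single randomized learner chooses $a_t$.

The model includes episodic multi-agent reinforcement learning with partial observations and finite policy classes. In that case, $a_i$ is a local policy, $c_t$ is the normalized team return, and the dynamics may change between episodes.

Our bounds involve a constant that measures how well independent exploration reveals that a reward function is not constant. Let $\Lambda$ be the smallest number, at least $1$, such that
$$\operatorname{osc}f\le\Lambda\,\mathbb E_{a\sim\mu}|f(a)-z|\tag{1}$$
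for all $f\in\mathcal F$, all $z\in\mathbb R$, and all product distributions $\mu$ whose marginals satisfy $\mu_i(\cdot)\ge\gamma/K_i$. This constant does not depend on $T$.

We call $\mathcal F$ *factored of order $k$* if its members have the form $f(a)=\sum_{I\in\mathcal H}f_I(a_I)$. Here, $\mathcal H$ is a fixed family of sets of at most $k$ agents that is closed under taking subsets. Functions of this form make up a linear space of dimension $d_{\mathcal H}=\sum_{I\in\mathcal H}\prod_{i\in I}(K_i-1)$.

**Lemma II.3.** *Every class satisfies $\Lambda\le(4N)^NA$. A factored class of order $k$ satisfies $\Lambda\le2(8N)^kd_{\mathcal H}$.*

## III. Algorithm Design and Theoretical Analysis

All agents round the reward to $y_t=\lfloor Tc_t\rfloor/T$, which lies in $\mathcal Y=\{0,1/T,\dots,1\}$. Let $G_t(a)$ be the mean rounded reward, so that $J_t-1/T\le G_t\le J_t$. A *record* is a sequence $y_{1:t}=(y_1,\dots,y_t)$.

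A *table* $h$ assigns a label $(U,s)\in[0,1)\times\{0,1\}^N$ to every record of length less than $T$. The table is part of the protocol, and the adversary knows it. A *random table* has independent labels in which $U$ is uniform, each $s_i$ is Bernoulli$(\gamma)$, and all these coordinates are independent.

A *base learner* is a deterministic rule that maps past pairs $(r_j,X_j)\in\mathcal A\times[-2,2]$ to a distribution $p_t$ on $\mathcal A$. For bits $s$ and $b$, define the weights
$$w(0)=\frac1{(1-\gamma)^2},\qquad w(1)=-\frac1{1-\gamma},\qquad u(s,b)=\frac{2-\gamma}{(1-\gamma)^2}(1-s)(b-\gamma).$$

---

**Algorithm 1: Team Learning with Residual-Feedback Stopping (agent $i$)**

**Input:** a table $h$, a base learner, and the threshold $\beta=7\sqrt{TL/N}+14L$.

Set $y_0=0$ and $C_{i,0}=0$. For $t=1,\dots,T$:

1. Read $(U_t,s_t)=h(y_{1:t-1})$. Use $U_t$ to select a recommendation $r_t$ from $p_t$, by inverting its distribution function in a fixed ordering of $\mathcal A$.
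2. Privately draw $b_{i,t}\sim\text{Bernoulli}(\gamma)$. Set $\chi_{i,t}=\mathbb 1\{|C_{i,t-1}|\le\beta\}$.
3. If $\chi_{i,t}=1$ and $\max(s_{i,t},b_{i,t})=1$, play a privately drawn uniform action. Otherwise, play $r_{i,t}$.
4. Observe $y_t$. Give the base learner $(r_t,X_t)$, where $X_t=y_t\prod_{j=1}^Nw(s_{j,t})$.
5. Update the private statistic
$$C_{i,t}=C_{i,t-1}-\chi_{i,t}\,(y_t-y_{t-1})\,u(s_{i,t},b_{i,t})\prod_{j<i}w(s_{j,t}).\tag{2}$$

---

Steps 1 and 4 use only the record, so all copies of the base learner agree. We call agent $i$ *active* while $\chi_{i,t}=1$. An inactive agent stays inactive, and no agent needs to know which others are active.

The increment in (2) has the form used in [2]: a reward residual times a centered private perturbation. Since our rewards are bounded, any baseline in $[0,1]$ computed from the past record could replace $y_{t-1}$. The private perturbation is the essential part.

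### A. Team Learning with Residual-Feedback Stopping

The first lemma identifies what the two estimates measure.

**Lemma III.1.** *We always have $|X_t|\le2$ and $|C_{i,t}-C_{i,t-1}|\le4|b_{i,t}-\gamma|$. Suppose that, given the past and $r_t$, the bits $s_{i,t}$ are independent Bernoulli$(\gamma)$ variables. Let $\mathbb E_t$ denote expectation given the past and $r_t$. Then, whichever agents are active,*
$$\mathbb E_tX_t=G_t(r_t),\qquad \sum_{i=1}^N\mathbb E_t[C_{i,t}-C_{i,t-1}]=G_t(r_t)-\mathbb E_tG_t(a_t).$$

Thus, the base learner receives unbiased feedback on its recommendation even if the team plays something else. The private statistics divide the cost of these deviations among the agents. The next lemma shows that stopping on the basis of (2) is safe.

**Lemma III.2.** *For every table, every environment, every $\tau\le T$ and every $v\in\mathcal Y^\tau$,*
$$\mathbb P(y_{1:\tau}=v)\le2Ne^{-5L}+\exp\Big(1-\frac1\Lambda\sum_{t\le\tau}\operatorname{osc}J_t\Big).$$

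The regret up to round $\tau$ is at most $\sum_{t\le\tau}\operatorname{osc}J_t$. Hence, the adversary can inflict only $O(\Lambda L)$ regret before every particular record becomes unlikely. From then on, a suitable table behaves like a secret seed.

The agents do not know when this happens, and until then the adversary may have driven the base learner to a bad state. We therefore require the following property.

**Assumption III.3 (Suffix regret $S$).** Fix any $\tau<T$, any history of $\tau$ pairs, and any $J_{\tau+1},\dots,J_T\in\mathcal F$. Suppose that, for $t>\tau$, the recommendation $r_t$ has law $p_t$ given the past, and $|\mathbb E[X_t\mid\text{past},r_t]-J_t(r_t)|\le1/T$. Then $\mathbb E\sum_{t>\tau}[J_t(a^*)-J_t(r_t)]\le S$ for all $a^*$.

**Theorem III.4 (Removing Shared Randomness).** *Let Assumptions II.1, II.2 and III.3 hold. There is a single table for which Algorithm 1 satisfies, in every environment,*
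$$\mathrm{Reg}\le S+46\sqrt{NTL}+5\Lambda L.$$
*A random table has this property with probability at least $1-e^{-12AT^3}$.*

### B. Base Learners for Arbitrary Reward Classes

Consider a distribution $\nu$ on $\mathcal A$ and functions $f_a\in\operatorname{conv}\mathcal F$, one for each $a\in\mathcal A$. Write $\bar f=\sum_a\nu(a)f_a$. For $\zeta>0$, define
$$D(\zeta)=\sup_{\nu,(f_a)}\ \min_p\Big\{\sum_a\nu(a)f_a(a)-\sum_rp(r)\bar f(r)-\zeta\sum_{a,r}\nu(a)p(r)\big(f_a(r)-\bar f(r)\big)^2\Big\},\tag{3}$$
where $p$ ranges over distributions on $\mathcal A$. This is a version of the information ratio and of the convexified decision-estimation coefficient [12]–[15]. Taking all $f_a$ equal and $\nu$ concentrated on their maximizer shows that $D(\zeta)\ge0$.

**Lemma III.5.** *For every $\zeta>0$, some base learner satisfies Assumption III.3 with $S=TD(\zeta)+18\zeta L$.*

To compare the team with a central learner, define
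$$\Gamma=1+\max_{1\le n\le T}\frac{V_{\rm cen}(n)}{\sqrt n}.$$

**Lemma III.6.** *(a) If $\mathcal F$ lies in a linear space of dimension $d$, then $D(\zeta)\le d/(4\zeta)$.*

*(b) If $\mathcal F\subseteq[1/4,3/4]^{\mathcal A}$, then $D(240\,\Gamma\sqrt T)\le\Gamma(24+L)/\sqrt T$.*

Part (a) is the argument of Russo and Van Roy [12]. In part (b), the range restriction ensures that Bernoulli rewards have variance bounded below. We can now state the main result.

**Theorem III.7 (Regret with Private Coins).** *Let Assumptions II.1 and II.2 hold.*

*(a) If $\mathcal F$ lies in a linear space of dimension $d\ge1$, then*
$$V_{\rm team}(T)\le5\sqrt{dTL}+46\sqrt{NTL}+5\Lambda L.$$

*(b) For every class $\mathcal F\subseteq[1/4,3/4]^{\mathcal A}$, with a universal implied constant,*
$$V_{\rm team}(T)=O\big(\Gamma L\sqrt T+\Lambda L\big).$$

For unrestricted rewards, part (a) and Lemma II.3 give
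$$V_{\rm team}(T)\le51\sqrt{ATL}+5(4N)^NAL.$$
Since regret never exceeds $T$, this is $O(\sqrt{ATL})$ for each fixed $N$, uniformly in $A$ and $T$. A central learner already suffers $\Omega(\sqrt{AT})$ when $T\ge A$ [1]. Therefore, the minimax regret is determined up to a factor $O(\sqrt L)$.

For pairwise interactions and $K_i\le K$, the bound becomes $O(NK\sqrt{TL}+N^4K^2L)$. It is polynomial in $N$, although the comparator ranges over exponentially many joint actions.

Part (b) needs no linear structure. Any centralized guarantee of the form $Mn^{\alpha}$ for all $n\le T$, with $M\ge1$ and $\alpha\ge1/2$, becomes a team guarantee $O(MT^\alpha L+\Lambda L)$.

## IV. Lower Bounds

In this section, we examine which parts of the protocol and of the assumptions can be removed. Call a protocol *public* if each agent draws its action, with fresh coins, from a distribution that depends only on the past rewards. Such a protocol may process the record in any way, but it cannot compare the record with private perturbations as (2) does.

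**Theorem IV.1 (Public Protocols).** *For $\mathcal F=[0,1]^{\mathcal A}$, every public protocol has worst-case regret at least $T^{N/(N+1)}/8$. For fixed $N$ and $A$, some public protocol has regret $O(T^{N/(N+1)}\log T)$.*

Thus, one private number per agent lowers the exponent from $N/(N+1)$ to $1/2$. Next, we show that some class-dependent additive term is unavoidable, and so is the obliviousness of the adversary. Let $\mathbf 0$ and $\mathbf 1$ denote the all-zero and all-one joint actions.

**Proposition IV.2.** *Let $\mathcal F$ consist of the constant $1/4$ and the two functions $f_x=\frac14+\frac12\mathbb 1\{a=x\}$, for $x\in\{\mathbf 0,\mathbf 1\}$.*

*(a) $V_{\rm team}(T)\ge\min(T,2^{N-2})/8$.*

*(b) An adversary that observes past joint actions can force regret at least $T/8$.*

At $T=2^{N-2}$, part (a) gives linear regret, whereas the terms of Theorem III.7 that do not involve $\Lambda$ are $O(N\sqrt T)$. Part (b) parallels Proposition 1 of [6].

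## V. Conclusion

We showed that a team with a common reward and private coins can compete with the best joint action at nearly the centralized rate. Each agent explores until its own zeroth-order estimate shows that exploration is costly, which also certifies that the record is unpredictable. The protocol requires all agents to see the same reward. The optimal rate when they see independently perturbed copies of an adversarial reward is not settled here, nor is the explicit construction of a good table.

## Appendix

### A. Proof of Lemma II.3

Every joint action has $\mu$-probability at least $\gamma^N/A$. If $f$ is not constant, let $a\ne a'$ be a maximizer and a minimizer. Then
$$\operatorname{osc}f\le|f(a)-z|+|f(a')-z|\le A\gamma^{-N}\,\mathbb E_\mu|f-z|.$$

For a factored class, let $g=f-z$, and let $E_i$ average coordinate $i$ under $\mu_i$. Expanding the identity operator as $\prod_i(E_i+(\mathrm{Id}-E_i))$ gives
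$$g=\sum_{I\subseteq[N]}\ \prod_{i\in I}(\mathrm{Id}-E_i)\prod_{i\notin I}E_i\ g.$$
If $I\notin\mathcal H$, every summand of $g$ is independent of some coordinate in $I$, so the term indexed by $I$ vanishes. If $I\in\mathcal H$, its value at $a$ is
$$\mathbb E_{x\sim\mu}\Big[g(x)\prod_{i\in I}\Big(\frac{\mathbb 1\{x_i=a_i\}}{\mu_i(a_i)}-1\Big)\Big].$$
Each factor has absolute value at most $K_i/\gamma\le8N(K_i-1)$. Therefore, $\|g\|_\infty\le(8N)^kd_{\mathcal H}\,\mathbb E_\mu|g|$. The claim follows from $\operatorname{osc}f\le2\|g\|_\infty$. ∎

### B. Proof of Lemma III.1

The two bounds follow from $|w|\le(1-\gamma)^{-2}$ and $(1-\gamma)^{2N}\ge1-2N\gamma\ge1/2$.

Condition on the past and on $r_t$, and drop the time index. Let $\delta_i$ be the point mass at $r_i$, let $\upsilon_i$ be the uniform distribution on $\mathcal A_i$, and let $m_i$ be the law of $a_i$. A weight $\omega(s_i,b_i)$ defines the signed measure $x\mapsto\mathbb E[\omega\,\mathbb 1\{a_i=x\}]$. For an active agent, this measure is
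$$(1-\gamma)^2\omega(0,0)\,\delta_i+\big(\mathbb E\omega-(1-\gamma)^2\omega(0,0)\big)\upsilon_i.$$
We have $\mathbb Ew(s_i)=1$ and $\mathbb Eu(s_i,b_i)=0$. Hence:

- the weight $1$ gives $m_i=(1-\gamma)^2\delta_i+\gamma(2-\gamma)\upsilon_i$;
- the weight $w(s_i)$ gives $\delta_i$;
- the weight $\chi_iu(s_i,b_i)$ gives $\gamma(2-\gamma)(\upsilon_i-\delta_i)=m_i-\delta_i$.

For an inactive agent, $m_i=\delta_i$, and the three weights again give $m_i$, $\delta_i$ and $m_i-\delta_i=0$.

By independence across agents, a product of weights gives the product of these measures. The weight in $X_t$ thus gives $\bigotimes_i\delta_i$, which proves the first identity. The weights in (2), summed over $i$, give
$$\sum_{i=1}^N\delta_1\otimes\cdots\otimes\delta_{i-1}\otimes(m_i-\delta_i)\otimes m_{i+1}\otimes\cdots\otimes m_N=\bigotimes_im_i-\bigotimes_i\delta_i.$$
Integrating $-(G_t-y_{t-1})$ against this measure proves the second identity. ∎

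### C. Proof of Lemma III.2

Draw in advance independent rounded rewards $Y_t(a)$ for all $t$ and $a$, independently of the agents' coins, and let $y_t=Y_t(a_t)$.

Consider a *replay* in which the agents use their actual coins but are fed the fixed sequence $v$ in place of the rewards. Mark its quantities with a tilde. By induction on the round,
$$\{y_{1:\tau}=v\}=\{Y_t(\tilde a_t)=v_t\text{ for all }t\le\tau\}.\tag{4}$$

In the replay, the labels, recommendations and residuals are deterministic. Each increment of $\tilde C_i$ is therefore a predictable multiple of $b_{i,t}-\gamma$. By Lemma III.1, $\tilde C_i$ is a martingale with increments bounded by $4$ and total conditional variance at most $\sigma^2=16\gamma T=4T/N$. Freedman's inequality [18] gives
$$\mathbb P\Big(\max_{t\le\tau}|\tilde C_{i,t}|>\beta\Big)\le2\exp\Big(-\frac{\beta^2}{2\sigma^2+8\beta/3}\Big)\le2e^{-5L},$$
because $\beta\ge\sqrt{10\sigma^2L}+40L/3$. Thus, the probability that some agent becomes inactive in the replay is at most $2Ne^{-5L}$.

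If all agents are active in round $t$ of the replay, the conditional law $\mu$ of $\tilde a_t$ is a product distribution with $\mu_i(\cdot)\ge\gamma/K_i$. All rewards lie in $[0,1]$, so Jensen's inequality and (1) give
$$\mathbb P\big(Y_t(\tilde a_t)\ne v_t\mid\text{past}\big)\ge\mathbb E\big[|Y_t(\tilde a_t)-v_t|\mid\text{past}\big]\ge\mathbb E_\mu|G_t-v_t|\ge\frac{\operatorname{osc}J_t}{\Lambda}-\frac1T.$$
Hence, the probability that (4) occurs with all agents active throughout is at most $\prod_{t\le\tau}\exp(1/T-\operatorname{osc}J_t/\Lambda)$. Adding the two bounds proves the lemma. ∎

### D. Proof of Theorem III.4

We may assume that $NL\le T$, since otherwise the bound exceeds $T$. Fix an environment and a comparator $a^*$. Let $Z(h)$ be the expected regret against $a^*$ when the table is $h$, and define
$$B=S+N(2\beta+4)+5\Lambda L+2.$$
Let $\tau$ be the first round with $\sum_{t\le\tau}\operatorname{osc}J_t\ge5\Lambda L$. This round is determined by the environment. If it does not exist or equals $T$, then $Z(h)\le B$ for every table. Assume therefore that $\tau<T$.

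Let $h$ be a random table, and let $\mathcal G$ be generated by its labels at records of length less than $\tau$.

*Step 1: Conditional mean.* The first $\tau$ rounds contribute at most $5\Lambda L+1$. Every later round reads a label that is independent of $\mathcal G$ and of the run so far. Thus, Lemma III.1 applies in these rounds, and Assumption III.3 gives
$$\mathbb E\Big[\sum_{t>\tau}\big(J_t(a^*)-J_t(r_t)\big)\Bigm|\mathcal G\Big]\le S.$$
The second identity of Lemma III.1 gives
$$\mathbb E\Big[\sum_{t>\tau}\big(J_t(r_t)-J_t(a_t)\big)\Bigm|\mathcal G\Big]\le1+\sum_i\mathbb E[C_{i,T}-C_{i,\tau}\mid\mathcal G]\le1+N(2\beta+4).\tag{5}$$
For the last inequality, note that $C_{i,T}=C_{i,\tau}$ if $|C_{i,\tau}|>\beta$, and that $|C_{i,T}|\le\beta+4$ always. We conclude that $\mathbb E[Z\mid\mathcal G]\le B$.

*Step 2: Concentration.* For $v\in\mathcal Y^\tau$, let $P(v)=\mathbb P(y_{1:\tau}=v\mid h)$. Write
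$$Z=Z_0+\sum_vP(v)Z_v,$$
where $Z_0$ is the expected regret up to round $\tau$, and $Z_v\in[-T,T]$ is the expected later regret given $y_{1:\tau}=v$. Set $Z_v=0$ if $P(v)=0$.

The value $Z_0$, the probabilities $P(v)$, and the joint law of the private statistics given $v$ are determined by $\mathcal G$. Beyond $\mathcal G$, the value $Z_v$ depends only on the labels at $v$ and its extensions. These sets of labels are disjoint for distinct $v$, so the $Z_v$ are independent given $\mathcal G$.

Since $2N\le A$ and $A\ge4$, Lemma III.2 gives
$$\sum_vP(v)^2\le\max_vP(v)\le(2N+e)e^{-5L}\le\frac{2A}{(AT)^5}\le\frac1{32AT^5}.$$
By Hoeffding's inequality,
$$\mathbb P(Z>B+1\mid\mathcal G)\le\exp\Big(-\frac{2}{4T^2\sum_vP(v)^2}\Big)\le e^{-16AT^3}.\tag{6}$$

*Step 3: All environments at once.* The regret depends on the environment only through the means $J_t(a)$ and the laws of $Y_t(a)$. These consist of $AT(T+2)\le2AT^2$ numbers in $[0,1]$. Divide each coordinate into $T^3$ equal intervals, and select one environment from every cell that contains one.

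The logarithm of the number of pairs of a selected environment and a comparator is at most $6AT^2\log T+\log A\le4AT^3$. By (6), with probability at least $1-e^{-12AT^3}$, all these pairs have regret at most $B+1$.

For two environments in the same cell, corresponding rounded reward laws are within $(T+1)/(2T^3)\le T^{-2}$ in total variation. For any table, the two runs can thus be coupled to agree with probability at least $1-1/T$. This changes the regret by at most $1$, and the difference between the means changes it by at most $2T^{-2}\le1$. Consequently, every environment satisfies
$$\mathrm{Reg}\le B+3\le S+14\sqrt{NTL}+32NL+5\Lambda L.$$
The theorem follows from $NL\le\sqrt{NTL}$. ∎

### E. Proof of Lemma III.5

For $x\in[-2,2]$ and $o\in\{-1,1\}$, let $\pi(o|x)=1/2+ox/4$. The learner maintains a distribution $q$ on $\mathcal A$ whose entries are at least $1/(AT)$, starting from the uniform distribution.

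*One round.* Fix $q$. Consider pairs $(p,M)$ in which $p$ is a distribution on $\mathcal A$, $M(a,r,o)\ge0$, and $\sum_aM(a,r,o)=p(r)$. These pairs form a polytope. Define the distributions
$$Q_{r,o}(a)=\Big(1-\frac1T\Big)\frac{M(a,r,o)}{p(r)}+\frac1{AT},$$
taking $Q_{r,o}$ to be uniform if $p(r)=0$. For $\nu$ and $(f_a)$ as in (3), let
$$\Phi=\sum_{a,r}\nu(a)p(r)\Big[f_a(a)-f_a(r)-8\zeta\sum_o\pi(o|f_a(r))\log\frac{Q_{r,o}(a)}{q(a)}\Big].$$

The function $p(r)\log Q_{r,o}(a)$ is the perspective of a bounded continuous concave function. Hence, $\Phi$ is continuous and convex in $(p,M)$. It is linear in the vector $(\nu(a),\nu(a)f_a)_{a\in\mathcal A}$, which ranges over a compact convex set. The minimax theorem therefore applies.

Given $\nu$ and $(f_a)$, choose $p$ to attain the minimum in (3), and choose
$$M(a,r,o)=p(r)\,\nu(a)\,\frac{\pi(o|f_a(r))}{\pi(o|\bar f(r))}.$$
For $p(r)>0$, the bound $\log(1-1/T)\ge-2/T$ and Pinsker's inequality give
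$$\begin{aligned}\sum_{a,o}\nu(a)\pi(o|f_a(r))\log\frac{Q_{r,o}(a)}{q(a)}&\ge-\frac2T+\mathrm{KL}(\nu\|q)+\sum_a\nu(a)\,\mathrm{KL}\big(\pi(\cdot|f_a(r))\,\big\|\,\pi(\cdot|\bar f(r))\big)\\&\ge-\frac2T+\frac18\sum_a\nu(a)\big(f_a(r)-\bar f(r)\big)^2.\end{aligned}$$
Thus, $\Phi\le D(\zeta)+16\zeta/T$. By the minimax theorem, a single pair $(p,M)$ achieves this bound for all $\nu$ and $(f_a)$. Fix such a pair for every $q$.

*The learner.* In state $q_t$, use the corresponding $p$ as $p_t$, and set
$$q_{t+1}=\sum_o\pi(o|X_t)\,Q_{r_t,o}.$$
Whatever the history, this is a distribution with entries at least $1/(AT)$.

Consider a round $t>\tau$ in Assumption III.3. The logarithm is concave, $\pi(o|\cdot)$ is affine, and $\log Q_{r,o}(a^*)\in[-L,0]$. Therefore,
$$\mathbb E[\log q_{t+1}(a^*)\mid\text{past},r_t]\ge\sum_o\pi(o|J_t(r_t))\log Q_{r_t,o}(a^*)-\frac L{4T}.$$
Applying the bound on $\Phi$ with $\nu$ concentrated on $a^*$ and $f_{a^*}=J_t$ yields
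$$\mathbb E[J_t(a^*)-J_t(r_t)]\le D(\zeta)+\frac{16\zeta+2\zeta L}T+8\zeta\,\mathbb E\log\frac{q_{t+1}(a^*)}{q_t(a^*)}.$$
Over $t>\tau$, the logarithms sum to at most $L$. The total is at most $TD(\zeta)+16\zeta+10\zeta L\le TD(\zeta)+18\zeta L$. ∎

### F. Proof of Lemma III.6

Fix $\nu$ and $(f_a)$.

*(a)* Take $p=\nu$, and define the matrix $H_{a,r}=\sqrt{\nu(a)\nu(r)}\,(f_a(r)-\bar f(r))$, whose rank is at most $d$. The expression in (3) equals
$$\operatorname{tr}H-\zeta\|H\|_F^2\le\sqrt d\,\|H\|_F-\zeta\|H\|_F^2\le\frac d{4\zeta}.$$

*(b)* For each $n\le T$, fix a centralized $n$-round algorithm with worst-case regret at most $\Gamma\sqrt n$. For $f\in\operatorname{conv}\mathcal F$, let $\mathbb P_f$ be the law of its run when action $a$ yields independent Bernoulli$(f(a))$ rewards.

This setting is a mixture of admissible environments: draw the $J_t$ independently from a finitely supported law on $\mathcal F$ with mean $f$, and use Bernoulli rewards. Consequently,
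$$\mathbb E_f\sum_{t\le n}\big(\max f-f(a_t)\big)\le\Gamma\sqrt n.\tag{7}$$
Let $p^{(n)}$ be the expected empirical distribution of the actions under $\mathbb P_{\bar f}$. We claim that, for $f\in\operatorname{conv}\mathcal F$,
$$\max f\ge\max\bar f+\frac{12\Gamma}{\sqrt n}\quad\Longrightarrow\quad\sum_rp^{(n)}(r)\big(f(r)-\bar f(r)\big)^2\ge\frac1{5n}.\tag{8}$$

To see this, let $E$ be the event that the total reward is at least $n\max\bar f+2\sqrt n$. Under either law, the total reward differs from the sum of the played means by a martingale with variance at most $n/4$. By Chebyshev's inequality, this difference reaches $2\sqrt n$ in absolute value with probability at most $1/16$. Hence, $\mathbb P_{\bar f}(E)\le1/16$.

Under $\mathbb P_f$, the nonnegative sum in (7) exceeds $8\Gamma\sqrt n$ with probability at most $1/8$. Since $\Gamma\ge1$, we obtain $\mathbb P_f(E)\ge13/16$. Pinsker's inequality and the chain rule now give
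$$\frac98\le\mathrm{KL}(\mathbb P_{\bar f}\|\mathbb P_f)\le\frac{16n}3\sum_rp^{(n)}(r)\big(f(r)-\bar f(r)\big)^2.$$
Here, we used that the divergence of Bernoulli$(x)$ from Bernoulli$(z)$ is at most $(x-z)^2/(z(1-z))$. This proves (8).

Let $\zeta=240\Gamma\sqrt T$, $m=\lfloor\log_4T\rfloor$ and $\alpha_j=2^{j-1}/\sqrt T$. Then $\sum_{j=1}^m\alpha_j\le1$. Let $p$ give weight $\alpha_j$ to $p^{(4^j)}$ for $j=1,\dots,m$, and the remaining weight to a maximizer of $\bar f$. By (7),
$$\max\bar f-\sum_rp(r)\bar f(r)\le\sum_{j=1}^m\alpha_j\Gamma2^{-j}\le\frac{\Gamma L}{\sqrt T}.\tag{9}$$

Let $\Delta_a=\max f_a-\max\bar f$. If $\Delta_a>12\Gamma2^{-m}$, there is a $j\in\{1,\dots,m\}$ with $12\Gamma2^{-j}<\Delta_a\le24\Gamma2^{-j}$. By (8),
$$\zeta\sum_rp(r)\big(f_a(r)-\bar f(r)\big)^2\ge\frac{\zeta\alpha_j}{5\cdot4^j}=24\Gamma2^{-j}\ge\Delta_a.$$
Hence, for every $a$,
$$f_a(a)-\max\bar f-\zeta\sum_rp(r)\big(f_a(r)-\bar f(r)\big)^2\le12\Gamma2^{-m}\le\frac{24\Gamma}{\sqrt T}.$$
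Averaging over $\nu$ and adding (9) proves part (b). ∎

### G. Proof of Theorem III.7

For (a), apply Lemmas III.5 and III.6(a) with $\zeta=\sqrt{dT/(72L)}$. This gives $S\le\sqrt{18dTL}\le5\sqrt{dTL}$.

For (b), Lemmas III.5 and III.6(b) give $S=O(\Gamma L\sqrt T)$. Moreover, $N\le L/\log2$ implies $\sqrt{NTL}=O(L\sqrt T)$.

Both claims now follow from Theorem III.4. ∎

### H. Proof of Theorem IV.1

*Lower bound.* Let $\rho=T^{N/(N+1)}$, and suppose that a public protocol has worst-case regret $R<\rho/8$.

Run it on the noiseless rewards $J_t(a)=\frac12\mathbb 1\{a=\mathbf 0\}$. Let $\mu_t$ be the product law of $a_t$ given the past rewards. We have $\mathbb E\sum_t(1-\mu_t(\mathbf 0))\le2R$. Fix a reward sequence $c^\circ\in\{0,1/2\}^T$ along which this sum is at most $2R$.

Along $c^\circ$, at least $T/2$ rounds satisfy $1-\mu_t(\mathbf 0)\le4R/T$. In each such round, every agent plays $1$ with probability at most $4R/T$, so $\mu_t(\mathbf 1)\le(4R/T)^N$. Choose a set $\mathcal T$ of $n=\lceil\rho/2\rceil\le\rho$ such rounds, and consider the noiseless rewards
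$$J'_t(a)=c^\circ_t+\tfrac12\mathbb 1\{t\in\mathcal T,\ a=\mathbf 1\}.$$
The agents observe $c^\circ$ until they first play $\mathbf 1$ in a round of $\mathcal T$. Since the protocol is public, they use the same laws $\mu_t$ until then. The probability that they ever play $\mathbf 1$ in a round of $\mathcal T$ is thus at most
$$n(4R/T)^N\le\rho\Big(\frac{\rho}{2T}\Big)^N=2^{-N}\le\frac14.$$
The regret against $\mathbf 1$ is therefore at least $\frac34\cdot\frac n2\ge3\rho/16>R$, which is a contradiction.

*Upper bound.* Run Algorithm 1 with $\beta=\infty$ and $\gamma=T^{-1/(N+1)}/(4N)$. This protocol is public.

The proof of Lemma III.1 is unchanged. No agent becomes inactive, so Lemma III.2 holds without its first term and with $A\gamma^{-N}$ in place of $\Lambda$. In the proof of Theorem III.4, replace the bound in (5) by $2N\gamma T$, since $a_t\ne r_t$ with probability at most $2N\gamma$. The same three steps give
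$$\mathrm{Reg}\le5\sqrt{ATL}+2N\gamma T+5A\gamma^{-N}L+4.$$
For fixed $N$ and $A$, this is $O(T^{N/(N+1)}\log T)$. ∎

### I. Proof of Proposition IV.2

Every product distribution satisfies $\mu(\mathbf 0)\mu(\mathbf 1)\le4^{-N}$, so one of these two actions has probability at most $2^{-N}$. Over any $n$ rounds that use $f_{\mathbf 0}$ or $f_{\mathbf 1}$, the comparators $\mathbf 0$ and $\mathbf 1$ collect a bonus of $n/4$ on average, above the baseline of $1/4$ per round.

*(a)* Let $\mu_t$ be the law of $a_t$ when all agents are fed the constant reward $1/4$. This is a product law. Let $n=\min(T,2^{N-2})$. For $t\le n$, choose $x_t\in\{\mathbf 0,\mathbf 1\}$ with $\mu_t(x_t)\le2^{-N}$, and use the noiseless reward $f_{x_t}$. Afterwards, use the constant function.

The team obtains any bonus with probability at most $n2^{-N}\le1/4$. Its expected bonus is therefore at most $n/8$, and its regret is at least $n/8$.

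*(b)* Let the adversary choose noiseless rewards as a deterministic function of the past joint actions. The event that a given history of joint actions occurs is then an intersection of $N$ events, each of which involves the coins of one agent. Hence, $a_t$ has a product law given this history.

The adversary uses $f_x$ for the less likely $x\in\{\mathbf 0,\mathbf 1\}$. The team's expected bonus is at most $2^{-N}T/2\le T/8$, while one of the two comparators has an expected bonus of at least $T/4$. ∎
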